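\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leff}{L_{\mathrm{eff}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lmin}{\mathcal{L}^{\min}}
\newcommand{\Lsep}{\mathcal{L}^{\mathrm{sep}}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\bm{\Sigma}}
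\newcommand{\bo}{\bm{\omega}}
\newcommand{\one}{\mathbf{1}}

\title{Federated Prompt Learning Beyond Two-Asset Portfolios:\\ Sharp Test Loss and Optimal Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PromptFolio personalizes a frozen vision-language model by mixing a global prompt with a local one. Pan, Huang and Shi showed that, for an interval of mixing coefficients, a mixture of two separately trained prompts has test loss at most the weighted average of their losses. Their algorithm, however, trains the two prompts jointly. We determine the test loss of the jointly trained algorithm in their feature model, under explicit conditions on the dimension and the class prompts. The formula is accurate to a factor $1\pm\eps$ inside the Gaussian tail, for all mixing coefficients and communication rounds at once, and for any number of local steps. It identifies the coefficients that beat \emph{both} global and local training, and the best such coefficient. It also gives the largest possible advantage. If the better of the two baselines has loss $\ell$, then no mixture of separately trained prompts goes below $\ell^{2+o(1)}$, while joint training with $K$ clients can reach $\ell^{K-o(1)}$. Both exponents, $2$ and $K$, are sharp.
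\end{abstract}

\section{Introduction}

Prompt learning adapts a model such as CLIP \cite{CLIP} by training a short input vector and freezing everything else. In a federation, a client can train its prompt alone, as in CoOp \cite{CoOp}, or share one through FedAvg \cite{FedAvg}, as in PromptFL \cite{PromptFL}. The first choice uses little data, and the second dilutes the features that are particular to the client.

Pan, Huang and Shi \cite{PHS} proposed PromptFolio, which mixes the text features of a global and a local prompt with weights $1-\theta$ and $\theta$. Their main theorem views the PromptFL prompt $\bp_G$ and the CoOp prompt $\bp_L$ as two assets in a Markowitz portfolio \cite{Markowitz}. It states that the test loss satisfies
\begin{equation}\label{eq:chord}
L_{\mathcal D}\big((1-\theta)\bp_G+\theta\bp_L\big)\le(1-\theta)L_{\mathcal D}(\bp_G)+\theta L_{\mathcal D}(\bp_L)
\end{equation}
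on an interval of $\theta$. This leaves three gaps. Beating the average of two losses does not imply beating the smaller one. The interval and the optimal $\theta$ depend on three parameters of the trained prompts, of which only orders of magnitude are given. Finally, the algorithm trains both prompts on one loss, so both prompts depend on $\theta$ and are not fixed assets.

We close these gaps in the feature model of \cite{PHS}, under Assumption~\ref{ass}. The last gap turns out to matter most: joint training can achieve far more than any portfolio of the two fixed prompts. Our contributions are the following.
\begin{itemize}
\item We show that training follows a deterministic recursion with one variable per client, and that this recursion determines the test loss (Theorems~\ref{thm:dyn} and~\ref{thm:test}). The relative error does not grow with time. The dimension needs to be only linear in the sample size, and the learning rate need not decrease with the number of local steps.
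\item We replace the average in \eqref{eq:chord} by the minimum, with an explicit exponential gain. We find the coefficients for which this holds and the optimal coefficient for joint training, directly in terms of the data model (Theorems~\ref{thm:adv} and~\ref{thm:opt}). We also give a condition under which \eqref{eq:chord} itself holds on all of $[0,1]$ (Proposition~\ref{prop:chord}).
\item We prove that mixing separately trained prompts multiplies the error exponent of the better baseline by at most $2$, that joint training multiplies it by at most $K$, and that both factors are attained in the limit (Theorem~\ref{thm:size}).
\end{itemize}

\section{Related Work}

We first discuss methods that combine global and local models, and then the analysis of training dynamics.

\subsection{Prompt-based federated learning}
Besides PromptFolio, global and local prompts are combined in FedOTP \cite{FedOTP}, FedPGP \cite{FedPGP} and SDFed \cite{SDFed}. FedMGP \cite{FedMGP} compares prompt aggregation rules through signal-to-noise ratios. The closest work to ours is \cite{PHS}. We take from it the model, the algorithm, the portfolio viewpoint and the reduction of test loss to a Gaussian tail.

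For general models, global-local mixtures are studied in \cite{Deng,Hanzely,Mansour}. Mansour et al.\ \cite{Mansour} already observe that training the two models separately can be suboptimal, and they propose joint optimization. Theorem~\ref{thm:size} determines the size of this effect in the present model. Writing each classifier as a shared part plus a private part, and the resulting task kernel $M$ below, go back to Evgeniou and Pontil \cite{EP}. Tiomoko et al.\ \cite{Tiomoko} compute the asymptotic error of the least-squares version of that method, and Nguyen and Couillet \cite{NC} compute the Bayes risk of multi-task Gaussian mixtures. Those two papers allow any fixed ratio of dimension to sample size, which we do not. They concern a closed-form estimator and the Bayes rule, whereas we follow federated gradient iterates on the logistic loss.

\subsection{Feature learning theory}
Signal-noise decompositions of trained weights were developed in \cite{AZL,Cao} and applied to FedAvg in \cite{Huang}. These analyses control the coefficients up to constant or logarithmic factors. That is too coarse here, since the differences between mixing coefficients are often constant factors. For linear classifiers, the limiting direction is known for gradient descent \cite{Soudry}, and for FedAvg with a learning rate inversely proportional to the number of local steps \cite{Zhu}. Crawshaw et al.\ \cite{Crawshaw} prove convergence of the training loss at larger learning rates. Our proof uses the nonexpansiveness of gradient steps on a smooth convex loss, as in the stability analysis of Hardt et al.\ \cite{HRS}. We apply it to a comparison trajectory built from the dual basis of the noise vectors.

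\section{Preliminary}

\textbf{Notation}\quad We write $\|\cdot\|$ for Euclidean and spectral norms, $\one$ for the all-ones vector, $\delta_{kj}$ for the Kronecker delta and $z_+=\max\{z,0\}$. The standard Gaussian density is $\varphi$ and its upper tail is $Q$. We put $\psi(z)=1/(1+e^z)$, so that $-1/4\le\psi'<0$.

\subsection{Prompt-based federated learning}
There are $K\ge2$ clients, each with $n$ samples $(\mathbf x_{k,i},y_{k,i})$ and labels in $\{\pm1\}$. The image encoder $g$, the text encoder $h$ and the class prompts $\bp_+,\bp_-$ are frozen. Client $k$ holds a copy $\bp_{G,k}$ of the global prompt and a local prompt $\bp_{L,k}$. For $\theta\in[0,1]$ its text features are
\[
\mathbf h_{k,\pm}=(1-\theta)\,h(\bp_{G,k},\bp_\pm)+\theta\,h(\bp_{L,k},\bp_\pm).
\]
The \emph{margin} of a sample is $y\langle g(\mathbf x),\mathbf h_{k,+}-\mathbf h_{k,-}\rangle$. The training loss of a client is the mean of $\log(1+e^{-\text{margin}})$ over its samples. At each step, every client takes a full gradient step in both of its prompts. We write the learning rate as $\eta/4$ to simplify constants. After every $E$ steps, which form one round, the global copies are replaced by their average.

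This is Algorithm~1 of \cite{PHS} with the cross-entropy of the two class similarities as the loss. (The appendix of \cite{PHS} uses a logistic loss of the true-class similarity alone.) It is PromptFL at $\theta=0$ and CoOp at $\theta=1$. The test loss $\cL_k(\theta)$ at a given round is the probability, conditional on the training data, that a fresh sample of client $k$ has negative margin.

\section{Analysis Framework for Jointly Trained Prompts}

This section recalls the model of \cite{PHS} and reduces training in it to a $K$-dimensional recursion. All proofs are in the appendix.

\medskip\noindent
\textbf{Feature representation and client distribution}\quad There is a global feature $\bm\mu_G$, local features $\bm\nu_1,\dots,\bm\nu_S$ and task-irrelevant features $\bm\xi_1,\dots,\bm\xi_L$. They are nonzero and mutually orthogonal, and they form the rows of a matrix $\bW$. Client $k$ is assigned a local feature $\bm\mu_k=\bm\nu_{s(k)}$, and we condition on this assignment. Let $\chi_k$ be the number of clients $j$ with $\bm\mu_j=\bm\mu_k$, and put
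\[
s_G=\|\bm\mu_G\|^2,\qquad s_k=\|\bm\mu_k\|^2,\qquad G_{kj}=s_G+\langle\bm\mu_k,\bm\mu_j\rangle .
\]
Note that $s_G\le G_{kj}\le G_{kk}$.

\medskip\noindent
\textbf{Text encoder}\quad With $\sigma$ the ReLU,
\[
h(\bp,\bp_\pm)=\sigma(\bW\bp+\bW\bp_\pm)-\sigma(-\bW\bp+\bW\bp_\pm).
\]

\noindent
\textbf{Image encoder}\quad For a sample of client $k$, the vector $g(\mathbf x)$ equals $y$ in the coordinates of $\bm\mu_G$ and $\bm\mu_k$, and $0$ in the other local coordinates. Its last $L$ coordinates are $\mathcal N(0,\sigma_p^2)$, independent of each other, of the labels and across samples. Define
\begin{gather*}
\bS=\sigma_p^2\sum_{l}\bm\xi_l\bm\xi_l^\top,\qquad
\Leff=\frac{\tr\bS^2}{\|\bS\|^2},\qquad q=\frac{\tr\bS}{n},\qquad P_k=G_{kk}+q,\\
R_k=G_{kk}\sqrt{\frac{n}{\tr\bS^2}},\qquad
\Lambda=\max_{j,k}\max\Big\{\frac{\chi_js_j+q}{\chi_ks_k+q},\ \frac{P_j}{P_k}\Big\}.
\end{gather*}
The effective dimension $\Leff$ equals $L$ when the $\bm\xi_l$ have equal norms. The number $R_k$ will be the signal-to-noise ratio of CoOp, and $\Lambda\ge1$ measures the imbalance of the federation. From $\tr\bS^2\le\|\bS\|\tr\bS$ we get
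\begin{equation}\label{eq:basic}
\|\bS\|\le\frac{nq}{\Leff},\qquad \frac{G_{kk}}{q}\le R_k\sqrt{\frac n{\Leff}},\qquad \Lambda\le1+K\max_kR_k\sqrt{\frac n{\Leff}} .
\end{equation}

\begin{assumption}\label{ass}
Fix $\eps\in(0,1/20]$, $\delta\in(0,1)$ and a horizon of $T\ge E$ steps.
\begin{enumerate}
\item $\Leff\ge10^4K^3\Lambda^2\eps^{-2}\big(3Kn+\log(4/\delta)\big)$.
\item The learnable prompts start at zero, and $0<\eta\le1/\max_kP_k$.
\item For each row $\br$ of $\bW$, the numbers $\langle\br,\bp_+\rangle$ and $\langle\br,\bp_-\rangle$ have opposite signs and absolute values at least
\[
B=2(K+1)\varrho\log(1+2T),\qquad \varrho=\max\Big\{\max_k\frac{G_{kk}}{P_k},\ \sqrt{\frac{2n}{\sigma_p^2\Leff}}\Big\}.
\]
\end{enumerate}
\end{assumption}

The third condition is not stated in \cite{PHS}. Some condition on the class prompts is necessary, since $\bp_+=\bp_-$ makes every margin zero. We will prove that under this one no ReLU switches during training. If $K$ and $\sigma_p$ are fixed and the $R_k$ are bounded, then by \eqref{eq:basic} inner products of constant size allow $T$ to be exponential in $\sqrt{\Leff/n}$.

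Every theorem and lemma below is stated under Assumption~\ref{ass}. They hold on a single event of probability at least $1-\delta$, simultaneously for all $\theta\in[0,1]$ and all clients.

\medskip\noindent
\textbf{Signal-noise decomposition}\quad Let $\widetilde\bW$ be $\bW$ with each row $\br$ multiplied by the sign of $\langle\br,\bp_+\rangle$. These signs change none of the quantities above, so from now on $\bm\mu_G,\bm\mu_k,\bm\xi_l$ denote the rows of $\widetilde\bW$. Then
\[
\bz_{k,i}:=y_{k,i}\widetilde\bW^\top g(\mathbf x_{k,i})=\bm\mu_G+\bm\mu_k+\bm\zeta_{k,i},\qquad \bm\zeta_{k,i}\overset{\text{iid}}\sim\mathcal N(0,\bS).
\]
For a step $t$, let $t_0=E\lfloor t/E\rfloor$ be the time of the last averaging. Put
\[
M_{kj}=\frac{(1-\theta)^2}{K}+\theta^2\delta_{kj},\qquad \kappa=(1-\theta)^2+\theta^2 .
\]

\begin{lemma}[\textbf{Feature Representation}]\label{lem:rep}
At step $t\le T$, the margin of a sample at client $k$ is $\langle\bw_k^t,y\widetilde\bW^\top g(\mathbf x)\rangle$, where $\alpha^0_{k,i}=0$ and
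\begin{equation}\label{eq:rep}
\begin{gathered}
\bw_k^t=\sum_jM_{kj}\bb_j^{t_0}+\kappa(\bb_k^t-\bb_k^{t_0}),\qquad
\bb_k^t=\frac1n\sum_i\alpha_{k,i}^t\bz_{k,i},\\
\alpha_{k,i}^{t+1}=\alpha_{k,i}^t+\eta\,\psi(\langle\bw_k^t,\bz_{k,i}\rangle).
\end{gathered}
\end{equation}
\end{lemma}

The mixing weights appear squared because each acts once in the gradient and once in the prediction.

\medskip\noindent
\textbf{Coefficient dynamics}\quad Define a deterministic sequence by $a_k^0=0$ and
\begin{equation}\label{eq:rec}
a_k^{t+1}=a_k^t+\eta\,\psi\Big(\sum_jM_{kj}(G_{kj}+q\delta_{kj})a_j^{t_0}+\kappa P_k(a_k^t-a_k^{t_0})\Big).
\end{equation}
Its behavior is governed by
\[
d_k=\frac{(1-\theta)^2}{K}(\chi_ks_k+q)+\theta^2P_k,\qquad
\Lambda_\theta=\max_{j,k}\max\Big\{\frac{d_j}{d_k},\frac{P_j}{P_k}\Big\}\le\Lambda .
\]

\begin{theorem}[\textbf{Training Dynamics}]\label{thm:dyn}
For all clients $j,k$:
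\begin{enumerate}
\item[(i)] $\|\bm\alpha_k^t-a_k^t\one\|\le\frac\eps4\sqrt n\,a_k^t$ for all $t\le T$, where $\bm\alpha_k^t=(\alpha_{k,i}^t)_{i\le n}$;
\item[(ii)] $a_k^t\le\Lambda_\theta\,a_j^t$ and $P_ka_k^t\le(K+1)\log(1+2t)$ for all $t$;
\item[(iii)] $a_k^{rE}/a_j^{rE}\to d_j/d_k$ as $r\to\infty$.
\end{enumerate}
\end{theorem}

\noindent
\textbf{Test performance evaluation with coefficients}\quad For a nonzero vector $\bo\in[0,\infty)^K$, let
\[
f_k(\bo)=\frac{\sum_jG_{kj}\,\omega_j}{G_{kk}\|\bo\|}.
\]

\begin{theorem}[\textbf{Test Loss}]\label{thm:test}
At every round $1\le r\le T/E$ there is $\vartheta\in[1-\eps,1+\eps]$ such that
\[
\cL_k(\theta)=Q\big(\vartheta R_kf_k(\bo)\big),\qquad \omega_j=M_{kj}\,a_j^{rE}.
\]
The same formula holds for a convex combination of the text features of two runs, with $\bo$ replaced by the same combination of their two vectors.
\end{theorem}

\noindent
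\textbf{Connection with portfolio optimization}\quad Theorem~\ref{thm:test} describes a portfolio of $K$ assets, one for each client's dataset. The assets are uncorrelated and equally risky, and asset $j$ pays $G_{kj}$ to client $k$. CoOp holds only asset $k$, so it has $f_k=1$. Mixing a finished PromptFL prompt with a finished CoOp prompt changes only the relative weight of asset $k$. Under joint training, $\theta$ changes the weights of all $K$ assets, through the numbers $d_j$.

\section{PromptFolio: Advantage over the Better Prompt}

We now compare mixing with the better of the two baselines. Fix a round $1\le r\le T/E$ and write
\[
\Lmin_k=\min\{\cL_k(0),\cL_k(1)\}.
\]

\subsection{Joint and separate mixing}
Let $\Lsep_k(\theta)$ be the test loss when PromptFL and CoOp are trained separately and their text features are then mixed with weights $1-\theta$ and $\theta$. This is the quantity on the left of \eqref{eq:chord}. Let $a_j^{[0]}$ and $a_j^{[1]}$ be the values of $a_j^{rE}$ in these two runs. For both kinds of mixing, the vector in Theorem~\ref{thm:test} has the form $\omega_j\propto(1+x\delta_{kj})a_j$, where
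\begin{equation}\label{eq:x}
x=\frac{K\theta^2}{(1-\theta)^2},\quad a_j=a_j^{rE}\quad\text{(joint)};\qquad
x=\frac{K\theta\,a_k^{[1]}}{(1-\theta)\,a_k^{[0]}},\quad a_j=a_j^{[0]}\quad\text{(separate)}.
\end{equation}
In both cases $\theta=1$ corresponds to $x=\infty$. When the $a_j$ are all equal, $f_k(\bo)$ equals
\[
F_k(x)=\frac{A_k+x}{\sqrt{K+2x+x^2}},\qquad A_k=\frac{Ks_G+\chi_ks_k}{s_G+s_k}.
\]
The larger of its two endpoint values is $F_k^0=\max\{A_k/\sqrt K,1\}$.

\subsection{Analysis of the advantage}

\begin{theorem}[\textbf{Advantage over Both Prompts}]\label{thm:adv}
Let $\chi_k<K$ and $C=\Lambda/(1-\eps)$, and let $x$ be given by \eqref{eq:x}. Then
\begin{equation}\label{eq:sandwich}
Q\big(CR_kF_k(x)\big)\le\cL_k(\theta)\le Q\big(R_kF_k(x)/C\big).
\end{equation}
If $F_k(x)>C^2F_k^0$, then
\begin{equation}\label{eq:adv}
\cL_k(\theta)\le\Lmin_k\,\exp\Big(-\frac{R_k^2}{2}\Big[\frac{F_k(x)^2}{C^2}-C^2(F_k^0)^2\Big]\Big)<\Lmin_k .
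\end{equation}
If $F_k(x)<F_k^0/C^2$, then $\cL_k(\theta)>\Lmin_k$. The same statements hold for $\Lsep_k$. Moreover, $F_k(x)>F_k^0$ holds exactly on the nonempty interval
\begin{equation}\label{eq:interval}
\frac{(K-A_k^2)_+}{2(A_k-1)}<x<\frac{2A_k(K-A_k)}{(A_k^2-K)_+},
\end{equation}
where division by zero gives $\infty$.
\end{theorem}

As $C\to1$, the interval \eqref{eq:interval} is therefore the precise range, up to its endpoints, in which mixing beats both baselines. This limit covers two broad cases. First, $\Lambda=1$ at any signal strength if all clients have the same $s_k$ and the same $\chi_k$. Second, by \eqref{eq:basic}, $\Lambda\to1$ for an \emph{arbitrary} assignment of features when $K\max_kR_k=o(\sqrt{\Leff/n})$. For fixed $K$, the second case applies whenever the losses of CoOp are not exponentially small in $\Leff/n$.

\begin{theorem}[\textbf{Optimal Mixing Coefficient}]\label{thm:opt}
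Let $\chi_k<K$. For joint training, $F_k(x)$ has a unique maximizer $\theta_k^\star\in(0,1)$, given by
\begin{equation}\label{eq:opt}
\frac{\theta_k^\star}{1-\theta_k^\star}=\sqrt{\frac{(K-\chi_k)\,s_k}{K\big((K-1)s_G+(\chi_k-1)s_k\big)}},
\qquad\text{and}\qquad \max_xF_k(x)^2=1+\frac{(A_k-1)^2}{K-1}.
\end{equation}
For every $\theta$ we have $Q^{-1}(\cL_k(\theta_k^\star))\ge C^{-2}Q^{-1}(\cL_k(\theta))$. If $C\to1$ with $K$ and $A_k$ fixed, then the minimizers of $\cL_k$ converge to $\theta_k^\star$.
\end{theorem}

This coefficient does not depend on the round, the learning rate or the number of local steps. For separate mixing with $a_k^{[0]}=a_k^{[1]}$, the optimal odds are the square of those in \eqref{eq:opt}. That agrees with the two-asset formula of \cite{PHS} when its three parameters are given the values $a=K/A_k$, $b=\sqrt K$ and $\rho=1/\sqrt K$. For fixed $\chi_k$ and fixed norms, joint training thus calls for $\theta$ of order $K^{-1/2}$, where the two-asset formula would give order $K^{-1}$.

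The next theorem is our main result. It determines the largest possible advantage over all federations, including those where $\Lambda$ is far from $1$.

\begin{theorem}[\textbf{Sharp Size of the Advantage}]\label{thm:size}
\leavevmode
\begin{enumerate}
\item[(a)] For every federation, every client $k$ and every $\theta$,
\[
\Lsep_k(\theta)\ge\big(\Lmin_k\big)^{2(1+5\eps)},\qquad \cL_k(\theta)\ge\big(\Lmin_k\big)^{K(1+5\eps)} .
\]
\item[(b)] Suppose that $\bm\mu_1\ne\bm\mu_2=\dots=\bm\mu_K$, that $s_1+q\le\eps s_2$, and that $s_G\ge Ks_2/\eps^2$. Put $\theta_0=\sqrt\eps/(\sqrt K+\sqrt\eps)$. There is $r_0$, depending only on $K,E,\eta,\eps,s_G,s_1,s_2,q$, such that at every round $r_0\le r\le T/E$,
\begin{align}
\cL_k(\theta_0)&\le\big(\Lmin_k\big)^{K(1-14\eps)}\qquad\text{for every client }k,\label{eq:K1}\\
\max_k\cL_k(\theta_0)&\le\Big(\inf_{\theta}\Lsep_1(\theta)\Big)^{K(1-14\eps)}.\label{eq:K2}
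\end{align}
At these rounds, also $\inf_\theta\Lsep_k(\theta)\le(\Lmin_k)^{2(1-14\eps)}$ for every $k\ge2$.
\end{enumerate}
\end{theorem}

The hypotheses of (b) are compatible with Assumption~\ref{ass} for all $K,E,n,\eps,\delta$. First choose $s_G,s_1,s_2,q,\eta$, which fixes $\Lambda$ and $r_0$, and take $T\ge r_0E$. Then take $L$ large, $\|\bm\xi_l\|^2=nq/(\sigma_p^2L)$ and $\bp_\pm=\pm B\sum_{\br}\br/\|\br\|^2$, where the sum is over the rows of $\bW$.

The mechanism behind (b) is simple. Client $1$ has a rare and weak local feature, so its samples are the hardest to fit. Over time PromptFL puts nearly all of its weight on these samples, and it loses the noise averaging that $K$ datasets offer. Adding client $1$'s CoOp prompt afterwards only increases that weight. Under joint training the local prompts absorb the differences in difficulty, and the global prompt keeps drawing on all $K$ datasets evenly.

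We finish by returning to \eqref{eq:chord} in the abstract two-asset setting of \cite{PHS}. This result does not use Assumption~\ref{ass}.

\begin{proposition}[\textbf{Full Range of Coefficients}]\label{prop:chord}
Let two prompts have jointly Gaussian margins, with any correlation. Let their standard deviations be $\sigma_1,\sigma_2>0$ and their means be $\sigma_1z_1,\sigma_2z_2$, numbered so that $z_1\ge z_2>0$. If $\sigma_2/\sigma_1\le1+z_2(z_1-z_2)/2$, then mixing the two margins satisfies \eqref{eq:chord} for every $\theta\in[0,1]$.
\end{proposition}

\section{Numerical Illustration}

Table~\ref{tab} evaluates Theorems~\ref{thm:adv} and~\ref{thm:opt} for joint training with ten clients, whose local features are distinct and of equal norm. The entries come from the formulas; we have not run experiments with CLIP. As the local features grow stronger, the useful range of $\theta$ moves from the global end to the local end. The optimum moves much less.

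\begin{table}[htbp]
\centering
\caption{Squared signal-to-noise ratios relative to CoOp, for $K=10$, $\chi_k=1$ and $\eps\to0$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$s_k/s_G$ & PromptFL & Best mixture & $\theta_k^\star$ & Range of $\theta$ beating both\\
\midrule
1 & 3.025 & 3.250 & 0.24 & $(0,\,0.33)$\\
3 & 1.056 & 1.563 & 0.35 & $(0,\,0.74)$\\
8 & 0.400 & 1.111 & 0.47 & $(0.35,\,1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We computed the test loss of jointly trained global and local prompts and compared it with that of the better single prompt. A portfolio of two finished prompts can at most double the error exponent, while joint training can multiply it by the number of clients.

The results have limits. They concern binary labels, equal sample sizes, zero initialization and class prompts that keep the ReLU pattern fixed. The factor $K$ is an extreme value. Our example attains it where all losses are exponentially small, and it compares runs of equal length after a number of rounds $r_0$ that may be very large. It makes no claim against an early-stopped PromptFL. Encoders whose activation pattern changes during training remain open.

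\appendix

\section{Analysis framework}

\subsection{Concentration of the noise}
Let $N=Kn$, and let $\bZ$ be the matrix whose $N$ columns are the $\bm\zeta_{k,i}$. Put $\eps_0=\eps/(12K^{3/2}\Lambda)$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\Big\|\frac{\bZ^\top\bZ}{nq}-\bI\Big\|\le\eps_0
\qquad\text{and}\qquad
\Big\|\frac{\bZ^\top\bS\bZ}{\tr\bS^2}-\bI\Big\|\le\eps_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_l=\sigma_p^2\|\bm\xi_l\|^2$. Both normalized matrices have the form $\mathbf Y^\top\mathrm{diag}(\bm\pi)\mathbf Y$, where $\mathbf Y$ is an $L\times N$ standard Gaussian matrix and $\bm\pi$ is the probability vector proportional to $(\lambda_l)$ or to $(\lambda_l^2)$. In both cases $\|\bm\pi\|^2\le\|\bm\pi\|_\infty\le1/\Leff$.

At a fixed unit vector the quadratic form is $\sum_l\pi_l\gamma_l^2$, with independent standard Gaussians $\gamma_l$. By \cite[Lemma 1]{LM}, this differs from $1$ by more than $2\|\bm\pi\|\sqrt u+2\|\bm\pi\|_\infty u$ with probability at most $2e^{-u}$. The unit sphere of $\mathbb R^N$ has a $1/4$-net of size at most $9^N$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net \cite[Chapter 4]{Vershynin}.

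Take $u=3N+\log(4/\delta)$. Except with probability $4\cdot9^Ne^{-u}\le\delta$, both norms are at most $4\sqrt{u/\Leff}+4u/\Leff\le8\sqrt{u/\Leff}\le\eps_0$.
\end{proof}

The rest of the argument is deterministic and takes place on the event \eqref{eq:event}.

\subsection{Gradient update analysis}\label{app:grad}
If $|z|<B\le|c|$, then $\sigma(z+c)-\sigma(-z+c)$ equals $2z$ for $c>0$ and $0$ for $c<0$. Hence
\begin{equation}\label{eq:linear}
h(\bp,\bp_+)-h(\bp,\bp_-)=2\widetilde\bW\bp\qquad\text{on the open set }\{\|\bW\bp\|_\infty<B\}.
\end{equation}
We first study the \emph{linear run}, which uses the right side of \eqref{eq:linear} for all $\bp$. Appendix~\ref{app:relu} shows that it coincides with the actual run up to step $T$.

Put $\bu_k=2\bp_{G,k}$, $\bv_k=2\bp_{L,k}$ and $\bw_k=(1-\theta)\bu_k+\theta\bv_k$. The state is $X=(\bu_k,\bv_k)_{k\le K}$, with the Euclidean norm. For vectors $\bm\Delta=(\bm\Delta_k)_{k\le K}$, let $\iota(\bm\Delta)=((1-\theta)\bm\Delta_k,\theta\bm\Delta_k)_{k\le K}$. Then $\|\iota(\bm\Delta)\|\le\sqrt\kappa\sum_k\|\bm\Delta_k\|$. The linear run is
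\[
X^{t+1}=\Pi_t\,\mathcal G(X^t),\qquad
\mathcal G(X)=X+\iota\Big(\Big(\frac\eta n\sum_i\psi(\langle\bw_k,\bz_{k,i}\rangle)\,\bz_{k,i}\Big)_{k\le K}\Big).
\]
Here $\Pi_t$ averages the $\bu_k$ if $E$ divides $t+1$, and is the identity otherwise.

Both maps are $1$-Lipschitz. Indeed, $\Pi_t$ is an orthogonal projection. The map $\mathcal G$ is a gradient step of size $\eta$ on the sum of the client losses, which is convex in $X$. The Hessian block of client $k$ has norm at most
\[
\frac{\kappa}{4n}\big\|(\langle\bz_{k,i},\bz_{k,i'}\rangle)_{i,i'}\big\|\le\frac{G_{kk}+2q}{4}\le\frac1\eta .
\]
So the Jacobian of $\mathcal G$ is symmetric with eigenvalues in $[0,1]$.

Given any sequence $\bb^t=(\bb_k^t)_{k\le K}$ with $\bb^0=0$, define $X^0[\bb]=0$ and
\[
X^{t+1}[\bb]=\Pi_t\big(X^t[\bb]+\iota(\bb^{t+1}-\bb^t)\big).
\]
By induction, the components of $X^t[\bb]$ are
\begin{equation}\label{eq:uv}
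\bu_k^t=(1-\theta)\Big(\frac1K\sum_j\bb_j^{t_0}+\bb_k^t-\bb_k^{t_0}\Big),\qquad \bv_k^t=\theta\,\bb_k^t .
\end{equation}
Consequently
\begin{equation}\label{eq:w}
\bw_k^t=\sum_jM_{kj}\bb_j^{t_0}+\kappa(\bb_k^t-\bb_k^{t_0}),\qquad \sum_k\bw_k^t=\kappa\sum_k\bb_k^t .
\end{equation}
In particular, the linear run is $X^t[\bb]$ for the sequence $\bb$ defined in \eqref{eq:rep}.

\section{Coefficient dynamics}

\subsection{The deterministic recursion}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}(ii) and (iii)]
Each $a_k^t$ is strictly increasing in $t$. By symmetry, clients with the same local feature have the same $a_k^t$. Therefore
\[
\sum_jM_{kj}(G_{kj}+q\delta_{kj})a_j^{t_0}=c+d_ka_k^{t_0},\qquad c=\frac{(1-\theta)^2s_G}{K}\sum_ja_j^{t_0}\ge0,
\]
where $c$ is the same for all clients. Put $D_k=\kappa P_k$, so that $0<d_k\le D_k\le1/\eta$. Define
\[
\Psi_{k,0}=0,\qquad \Psi_{k,m+1}(z)=\Psi_{k,m}(z)+\eta\,\psi\big(z+D_k\Psi_{k,m}(z)\big).
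\]
For $t_0$ a multiple of $E$ and $0\le m\le E$, the recursion \eqref{eq:rec} reads
\begin{equation}\label{eq:round}
a_k^{t_0+m}=a_k^{t_0}+\Psi_{k,m}(c+d_ka_k^{t_0}).
\end{equation}
We need three facts about these functions.
\begin{enumerate}
\item[(F1)] $-1/D_k\le\Psi_{k,m}'\le0$. Indeed, $z+D_k\Psi_{k,m}(z)$ is the $m$-th iterate of $z\mapsto z+\eta D_k\psi(z)$, whose derivative lies in $[0,1]$. Since $d_k\le D_k$, it follows that $a\mapsto a+\Psi_{k,m}(c+d_ka)$ is nondecreasing.
\item[(F2)] $\Psi_{k,m}\le\Lambda_\theta\Psi_{j,m}$. Suppose this holds for $m$. The map $v\mapsto v+\eta\psi(z+D_kv)$ is nondecreasing, $\Lambda_\theta D_k\ge D_j$ and $\Lambda_\theta\ge1$. Hence
\[
\Psi_{k,m+1}(z)\le\Lambda_\theta\Psi_{j,m}(z)+\eta\,\psi\big(z+D_j\Psi_{j,m}(z)\big)\le\Lambda_\theta\Psi_{j,m+1}(z).
\]
\item[(F3)] For $z\ge0$, $\ \frac12\eta e^{-z}\le\eta\psi(z)\le\Psi_{k,E}(z)\le\eta E\psi(z)\le\eta Ee^{-z}$.
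\end{enumerate}

\emph{Ratio bound.} Suppose that $a_k^{t_0}\le\Lambda_\theta a_j^{t_0}$, which is true for $t_0=0$. Using \eqref{eq:round} and (F1), then $\Lambda_\theta d_k\ge d_j$, and then (F2), we obtain
\begin{align*}
a_k^{t_0+m}&\le\Lambda_\theta a_j^{t_0}+\Psi_{k,m}(c+d_k\Lambda_\theta a_j^{t_0})\\
&\le\Lambda_\theta a_j^{t_0}+\Psi_{k,m}(c+d_ja_j^{t_0})\le\Lambda_\theta a_j^{t_0+m}.
\end{align*}
Induction over rounds gives the first claim of (ii).

\emph{Growth bound.} Let $V^t=M_{kk}P_ka_k^t$. Since $M_{kk}\le\kappa\le1$, the argument of $\psi$ in \eqref{eq:rec} is at least $V^t$, and so $V^{t+1}\le V^t+e^{-V^t}$. The inequality $e^z\le1+2z$ on $[0,1]$ gives $e^{V^{t+1}}\le e^{V^t}+2$. Thus $V^t\le\log(1+2t)$. The minimum of $M_{kk}$ over $\theta$ is $1/(K+1)$, which proves the second claim of (ii).

\emph{Limit.} Let $U_k^r=d_ka_k^{rE}$ and $H=\log(2E\Lambda)$. By (F3), $d_k\Psi_{k,E}(z+H)\le d_j\Psi_{j,E}(z)$ for all $z\ge0$. If $U_k^r\le U_j^r+H$, then (F1) gives
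\[
U_k^{r+1}\le U_j^r+H+d_k\Psi_{k,E}(c+U_j^r+H)\le U_j^{r+1}+H .
\]
Hence $|U_k^r-U_j^r|\le H$ for all $r$. If some $a_k^t$ stayed bounded, then all of them would, by the ratio bound. The increments in \eqref{eq:rec} would then be bounded below by a positive constant, a contradiction. So every $U_k^r$ tends to infinity, and $U_k^r/U_j^r\to1$. This is (iii).
\end{proof}

\subsection{The comparison trajectory}

The idea is to replace the noise vectors in the updates by their dual basis. The resulting trajectory has exactly the margins of \eqref{eq:rec} on the real data, and each of its steps is almost a real gradient step.

\begin{proof}[Proof of Theorem~\ref{thm:dyn}(i)]
Let $\bm\Gamma=\bZ^\top\bZ/(nq)$ and $\bZ^*=\bZ\bm\Gamma^{-1}$, so that $\bZ^\top\bZ^*=nq\,\bI$. The singular values of $\bZ^*-\bZ$ are $\sqrt{nq}\,|1-\lambda|/\sqrt\lambda$, where $\lambda$ runs over the eigenvalues of $\bm\Gamma$. Let $\one_k\in\mathbb R^N$ be the indicator of the samples of client $k$. By \eqref{eq:event},
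\begin{equation}\label{eq:dual}
\frac1n\|(\bZ^*-\bZ)\one_k\|\le\sqrt q\,\eps_1,\qquad \eps_1=\frac{\eps_0}{\sqrt{1-\eps_0}} .
\end{equation}
Define
\[
\hat\bb_k^t=a_k^t\Big(\bm\mu_G+\bm\mu_k+\frac1n\bZ^*\one_k\Big),\qquad \hat X^t=X^t[\hat\bb].
\]
The columns of $\bZ$ and $\bZ^*$ are orthogonal to the task-relevant features. Hence $\langle\hat\bb_j^t,\bz_{k,i}\rangle=a_j^t(G_{kj}+q\delta_{kj})$ for every $i$. By \eqref{eq:w}, every training sample of client $k$ has the same margin at $\hat X^t$, namely the argument of $\psi$ in \eqref{eq:rec}. Therefore
\[
\mathcal G(\hat X^t)=\hat X^t+\iota\Big(\Big((a_k^{t+1}-a_k^t)\big(\bm\mu_G+\bm\mu_k+\tfrac1n\bZ\one_k\big)\Big)_{k\le K}\Big),
\]
and so
\[
\hat X^{t+1}=\Pi_t\big(\mathcal G(\hat X^t)+\iota(\bm\Delta^t)\big),\qquad
\bm\Delta_k^t=\frac{a_k^{t+1}-a_k^t}{n}(\bZ^*-\bZ)\one_k .
\]
Since $\Pi_t$ and $\mathcal G$ are $1$-Lipschitz, \eqref{eq:dual} gives
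\[
\|X^{t+1}-\hat X^{t+1}\|\le\|X^t-\hat X^t\|+\sqrt{\kappa q}\,\eps_1\sum_k(a_k^{t+1}-a_k^t).
\]
Summing over the steps yields $\|X^t-\hat X^t\|\le\sqrt{\kappa q}\,\eps_1\sum_ka_k^t$.

It remains to recover the coefficients. The linear map $X\mapsto\sum_k\bw_k$ has norm at most $\sqrt{K\kappa}$. The second identity in \eqref{eq:w} then gives
\[
\Big\|\sum_k(\bb_k^t-\hat\bb_k^t)\Big\|\le\sqrt{Kq}\,\eps_1\sum_ka_k^t .
\]
Let $\bm\alpha\in\mathbb R^N$ collect all the $\alpha_{k,i}^t$, and let $\bar{\mathbf a}=\sum_ka_k^t\one_k$. The projection of the vector on the left onto the span of the $\bm\xi_l$ is $(\bZ\bm\alpha-\bZ^*\bar{\mathbf a})/n$. Using \eqref{eq:dual} once more,
\[
\frac1n\|\bZ(\bm\alpha-\bar{\mathbf a})\|\le2\sqrt{Kq}\,\eps_1\sum_ka_k^t .
\]
By \eqref{eq:event}, the smallest singular value of $\bZ$ is at least $\sqrt{nq(1-\eps_0)}$. Together with part (ii), this gives
\[
\frac{\|\bm\alpha-\bar{\mathbf a}\|}{\sqrt n}\le\frac{2\sqrt K\eps_0}{1-\eps_0}\sum_ka_k^t\le3K^{3/2}\Lambda\,\eps_0\min_ka_k^t=\frac\eps4\min_ka_k^t .\qedhere
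\]
\end{proof}

\subsection{The activation pattern}\label{app:relu}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
For every row $\br$ of $\bW$, every client $j$ and every $\bc_j\in\mathbb R^n$,
\begin{equation}\label{eq:row}
\Big|\Big\langle\br,\frac1n\sum_ic_{j,i}\bz_{j,i}\Big\rangle\Big|\le\varrho P_j\frac{\|\bc_j\|}{\sqrt n}.
\end{equation}
For a task-relevant row, this follows from $|\langle\br,\bz_{j,i}\rangle|\le G_{jj}$. For a row $\bm\xi_l$, the left side is at most $\|\bm\xi_l\|\|\bZ\|\|\bc_j\|/n$. Here $\|\bm\xi_l\|^2\le nq/(\sigma_p^2\Leff)$ by \eqref{eq:basic}, $\|\bZ\|^2\le2nq$ by \eqref{eq:event}, and $q\le P_j$.

The $\alpha_{j,i}^t$ are nonnegative and increase with $t$. By \eqref{eq:uv}, each of $\bu_k^t$ and $\bv_k^t$ in the linear run has the form $\frac1n\sum_{j,i}c_{j,i}\bz_{j,i}$, with $0\le c_{k,i}\le\alpha_{k,i}^t$ and $0\le c_{j,i}\le\alpha_{j,i}^t/K$ for $j\ne k$. Theorem~\ref{thm:dyn}, which was proved for the linear run, gives $P_j\|\bm\alpha_j^t\|/\sqrt n\le2(K+1)\log(1+2T)$ for $t\le T$. By \eqref{eq:row},
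\[
\max\{\|\bW\bu_k^t\|_\infty,\|\bW\bv_k^t\|_\infty\}\le\Big(1+\frac{K-1}{K}\Big)B<2B .
\]
The prompts are $\bu_k^t/2$ and $\bv_k^t/2$, so they stay in the open set of \eqref{eq:linear}. On that set the actual and linear models have the same margins and gradients. By induction the two runs agree up to step $T$, and Appendix~\ref{app:grad} gives \eqref{eq:rep}.
\end{proof}

\section{Generalization analysis}

\subsection{Test loss}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
At $t=rE$ we have $\bw_k=\frac1n\sum_{j,i}c_{j,i}\bz_{j,i}$ with $\bc_j=M_{kj}\bm\alpha_j^t$. By Theorem~\ref{thm:dyn}(i),
\begin{equation}\label{eq:block}
\|\bc_j-\omega_j\one\|\le\tfrac\eps4\sqrt n\,\omega_j\qquad\text{for all }j.
\end{equation}
Margins are linear in the text features, and \eqref{eq:block} is preserved by convex combinations. So the argument that follows also covers a combination of two runs.

A fresh sample of client $k$ has margin $\langle\bw_k,\bm\mu_G+\bm\mu_k+\bm\zeta\rangle$ with $\bm\zeta\sim\mathcal N(0,\bS)$. This is Gaussian with mean $\sum_jG_{kj}\one^\top\bc_j/n$ and variance $\bc^\top\bZ^\top\bS\bZ\bc/n^2$, where $\bc$ concatenates the $\bc_j$. By \eqref{eq:block}, the mean is within a factor $1\pm\eps/4$ of $\sum_jG_{kj}\omega_j$, and $\|\bc\|/\sqrt n$ is within a factor $1\pm\eps/4$ of $\|\bo\|$. By \eqref{eq:event}, the variance is within a factor $1\pm\eps_0$ of $\|\bc\|^2\tr\bS^2/n^2$. The mean divided by the standard deviation is thus $\vartheta R_kf_k(\bo)$, where, since $\eps_0\le\eps/12$,
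\[
1-\eps\le\frac{1-\eps/4}{(1+\eps/4)\sqrt{1+\eps_0}}\le\vartheta\le\frac{1+\eps/4}{(1-\eps/4)\sqrt{1-\eps_0}}\le1+\eps .\qedhere
\]
\end{proof}

We will use three properties of the Gaussian tail. For $z'\ge z\ge0$ and $c\ge1$,
\begin{gather}
Q(z')\le Q(z)\,e^{-(z'^2-z^2)/2},\label{eq:Q1}\\
Q(cz)\ge Q(z)^{c^2},\label{eq:Q2}\\
e^{-(z+2)^2/2}\le Q(z)\le e^{-z^2/2}.\label{eq:Q3}
\end{gather}
Craig's formula \cite{Craig} states that $2Q(z)=\mathbb E\exp(-z^2/(2\sin^2U))$ for $z\ge0$, with $U$ uniform on $(0,\pi/2)$. It gives \eqref{eq:Q1} and the upper bound in \eqref{eq:Q3} at once. By Jensen's inequality it also gives $2Q(cz)\ge(2Q(z))^{c^2}$, which implies \eqref{eq:Q2}. The lower bound in \eqref{eq:Q3} follows from $Q(z)\ge\varphi(z+1)$.

\subsection{The useful range and the optimal coefficient}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
By Theorem~\ref{thm:dyn}(ii), the numbers $a_j$ in \eqref{eq:x} are within a factor $\Lambda$ of each other. All $G_{kj}$ are positive and $\sum_jG_{kj}=A_kG_{kk}$. Hence $F_k(x)/\Lambda\le f_k(\bo)\le\Lambda F_k(x)$, and Theorem~\ref{thm:test} gives \eqref{eq:sandwich} for both kinds of mixing. Applying \eqref{eq:sandwich} at the two endpoints,
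\[
Q(CR_kF_k^0)\le\Lmin_k\le Q(R_kF_k^0/C).
\]
Now \eqref{eq:adv} follows from \eqref{eq:Q1} with $z=CR_kF_k^0$ and $z'=R_kF_k(x)/C$. If instead $F_k(x)<F_k^0/C^2$, then the loss is at least $Q(CR_kF_k(x))>Q(R_kF_k^0/C)\ge\Lmin_k$.

Write $A=A_k$. Since $s_G>0$ and $\chi_k<K$, we have $1<A<K$. For $0<x<\infty$, squaring shows that
\begin{align*}
F_k(x)>1&\iff2(A-1)x>K-A^2,\\
F_k(x)>A/\sqrt K&\iff(A^2-K)x<2A(K-A).
\end{align*}
Together these give \eqref{eq:interval}. Finally,
\begin{equation}\label{eq:deriv}
F_k'(x)=\frac{(K-A)-(A-1)x}{(K+2x+x^2)^{3/2}} .
\end{equation}
So $F_k$ increases strictly up to $x^\star=(K-A)/(A-1)\in(0,\infty)$ and decreases strictly afterwards. The interval therefore contains $x^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By \eqref{eq:deriv}, the unique maximizer of $F_k$ is
\[
x^\star=\frac{K-A_k}{A_k-1}=\frac{(K-\chi_k)s_k}{(K-1)s_G+(\chi_k-1)s_k}.
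\]
Substituting it into \eqref{eq:x} and into $F_k$ gives \eqref{eq:opt}. By \eqref{eq:sandwich}, for every $\theta$,
\[
Q^{-1}(\cL_k(\theta))\le CR_kF_k(x^\star)\le C^2Q^{-1}(\cL_k(\theta_k^\star)).
\]
Also by \eqref{eq:sandwich}, any minimizer of $\cL_k$ satisfies $F_k(x)\ge C^{-2}F_k(x^\star)$. As a function of $\theta$, $F_k(x)$ is continuous on $[0,1]$ and has a unique maximizer. The convergence follows.
\end{proof}

\subsection{The size of the advantage}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Since $s_G\le G_{kj}\le G_{kk}$, every nonzero $\bo\ge0$ satisfies
\begin{equation}\label{eq:l1}
\frac{s_G}{G_{kk}}\frac{\|\bo\|_1}{\|\bo\|}\le f_k(\bo)\le\frac{\|\bo\|_1}{\|\bo\|}\le\sqrt K .
\end{equation}

(a) For separate mixing, write $\bo=\bo'+\bo''$, where $\bo'$ comes from PromptFL and $\bo''$ from CoOp. Let $f^0\ge1$ be the larger of the values of $f_k$ for the two baselines. Both vectors are nonnegative, so $\|\bo\|^2\ge\|\bo'\|^2+\|\bo''\|^2$. Hence
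\[
f_k(\bo)\le f^0\,\frac{\|\bo'\|+\|\bo''\|}{\|\bo\|}\le\sqrt2\,f^0 .
\]
For joint training, \eqref{eq:l1} gives $f_k(\bo)\le\sqrt Kf^0$.

Let $z=Q^{-1}(\Lmin_k)$. By Theorem~\ref{thm:test}, $z\ge(1-\eps)R_kf^0$. Since $(1+\eps)^2/(1-\eps)^2\le1+5\eps$ for $\eps\le1/20$, the same theorem yields
\[
\Lsep_k(\theta)\ge Q\big(\sqrt{2(1+5\eps)}\,z\big),\qquad \cL_k(\theta)\ge Q\big(\sqrt{K(1+5\eps)}\,z\big).
\]
Now apply \eqref{eq:Q2}.

(b) The hypotheses imply $q\le s_G\le G_{kk}\le P_k\le(1+\eps)s_G$ for all $k$, and $R_1\le R_2=\dots=R_K$. By \eqref{eq:basic} and Assumption~\ref{ass}, $R_k\ge\sqrt{\Leff/n}\ge2/\eps$.

\emph{Joint training.} At $\theta_0$ we have $x=\eps$. So $d_j$ is proportional to
\[
\chi_js_j+q+\eps P_j=\eps s_G+\big(\chi_js_j+q+\eps(s_j+q)\big).
\]
The term in parentheses is at most $(K-1+2\eps+\eps^2)s_2\le Ks_2\le\eps^2s_G$. Thus $\Lambda_{\theta_0}\le1+\eps$. By Theorem~\ref{thm:dyn}(ii), the weights $\omega_j\propto(1+\eps\delta_{kj})a_j^{rE}$ are within a factor $(1+\eps)^2$ of each other. Then \eqref{eq:l1} gives $f_k(\bo)\ge\sqrt K/(1+\eps)^3$. By Theorem~\ref{thm:test} and \eqref{eq:Q3}, at every round,
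\begin{equation}\label{eq:up}
\cL_k(\theta_0)\le\exp\Big(-\frac{(1-\eps)^2}{(1+\eps)^6}\,\frac{KR_k^2}{2}\Big).
\end{equation}

\emph{The baselines.} At $\theta=0$, Theorem~\ref{thm:dyn}(iii) gives
\[
\lim_{r\to\infty}\frac{\sum_{j\ge2}a_j^{rE}}{a_1^{rE}}=\frac{(K-1)(s_1+q)}{(K-1)s_2+q}<\eps .
\]
Choose $r_0$ so that this ratio is at most $\eps$ for all $r\ge r_0$. It depends only on $\eps$ and the parameters of \eqref{eq:rec}. From round $r_0$ on, the PromptFL vector satisfies
\begin{equation}\label{eq:concentrated}
\sum_{j\ge2}\omega_j\le\eps\,\omega_1 ,
\end{equation}
and so $f_k(\bo)\le1+\eps$ for every $k$, by \eqref{eq:l1}. CoOp has $f_k=1$. Theorem~\ref{thm:test}, \eqref{eq:Q3} and $2\le\eps R_k$ now give
\begin{equation}\label{eq:low}
\Lmin_k\ge Q\big((1+\eps)^2R_k\big)\ge\exp\Big(-(1+\eps)^6\,\frac{R_k^2}{2}\Big).
\end{equation}
Since $(1-\eps)^2/(1+\eps)^{12}\ge(1-\eps)^{14}\ge1-14\eps$, the bounds \eqref{eq:up} and \eqref{eq:low} prove \eqref{eq:K1}.

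\emph{Separate mixing at client $1$.} The CoOp vector of client $1$ is supported on the first coordinate. So every mixture still satisfies \eqref{eq:concentrated}, and the lower bound in \eqref{eq:low} with $k=1$ holds for $\Lsep_1(\theta)$ at every $\theta$. Because $R_k\ge R_1$, combining this with \eqref{eq:up} proves \eqref{eq:K2}.

\emph{Separate mixing at a client $k\ge2$.} As $\theta$ goes from $0$ to $1$, the ratio $\omega_k/\omega_1$ moves continuously from at most $\eps$ to infinity. Choose $\theta$ with $\omega_k=\omega_1$. These are then the two largest coordinates, so $\|\bo\|_1^2/\|\bo\|^2\ge\|\bo\|_1/\|\bo\|_\infty\ge2$. By \eqref{eq:l1}, $f_k(\bo)\ge\sqrt2/(1+\eps)$. Hence $\Lsep_k(\theta)$ satisfies \eqref{eq:up} with $2$ in place of $K$, and the last claim follows from \eqref{eq:low}.
\end{proof}

\subsection{The two-asset inequality on the full range}

\begin{proof}[Proof of Proposition~\ref{prop:chord}]
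The endpoints are trivial, so let $\tau\in(0,1)$ be the weight of the second prompt. The mixed margin has positive mean and standard deviation at most $(1-\tau)\sigma_1+\tau\sigma_2$. Its loss is therefore at most $Q(z)$, where
\[
z=(1-w)z_1+wz_2,\qquad \frac{w}{1-w}=\frac{\sigma_2}{\sigma_1}\,\frac{\tau}{1-\tau}.
\]
If $z_1=z_2$ we are done. Otherwise put $D=z_1-z_2$ and $c=z_2D$. The function $\varphi(v)e^{z_2v}$ is decreasing for $v\ge z_2$. Also, $(1-e^{-v})/v\le1/(1+v/2)$ and $(e^v-1)/v\ge1+v/2$ for $v>0$. Integrating $\varphi$ over $[z,z_1]$ and over $[z_2,z]$ therefore gives
\[
Q(z)-Q(z_1)\le\frac{\varphi(z)\,wD}{1+wc/2},\qquad
Q(z_2)-Q(z)\ge\varphi(z)(1-w)D\Big(1+\frac{(1-w)c}{2}\Big).
\]
Dividing, and using the hypothesis $\sigma_2/\sigma_1\le1+c/2$,
\[
\frac{Q(z)-Q(z_1)}{Q(z_2)-Q(z)}\le\frac{w}{(1-w)(1+c/2)}\le\frac{\tau}{1-\tau}.
\]
This rearranges to $Q(z)\le(1-\tau)Q(z_1)+\tau Q(z_2)$.
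\end{proof}

\end{document}
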